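# $k$-Means Filtering Without Separation: Algorithm and Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The filtering algorithm of Kanungo et al. performs a stage of Lloyd's $k$-means method by passing candidate centers down a kd-tree. Its analysis assumes well-separated clusters, and in general a stage can take linear time. We show that a slow stage can always be replaced by a fast one that makes nearly as much progress in expectation. Fix $d\ge2$ and $0<\delta<1$, and consider any $n$ points in $\{0,\dots,\Delta-1\}^d$. After $O(n\log\Delta)$ preprocessing, our randomized stage takes worst-case time $k^{1/d}n^{1-1/d}\,\mathrm{polylog}(n\Delta)$, starting from any $k$ distinct data points or centroids. It never increases the distortion, and in expectation it achieves a $1-\delta$ fraction of the decrease achieved by Lloyd's stage. When repeated, it stops at an exact fixed point of Lloyd's method. We also show that at optimal centers the unmodified filtering algorithm visits $O(k^{1/d}n^{1-1/d}+k\log\Delta)$ nodes of the midpoint kd-tree of any such data set, and that the first term cannot be improved.

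## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the *distortion*, the sum of the squared distances from $n$ data points to their nearest centers. Lloyd's method [12] repeatedly assigns the points to their nearest centers and moves each center to the centroid of its points. The *filtering algorithm* of Kanungo et al. [10], found independently in other forms by Alsabti, Ranka and Singh [1] and Pelleg and Moore [14], assigns whole cells of a kd-tree at once. It is slow only when it must follow the Voronoi boundaries deep into the tree.

Kanungo et al. bound the number of visited nodes when the data come from well-separated clusters and the centers are near the cluster means. For fixed separation their bound is linear in $n$. They set worst-case analysis aside because of degenerate inputs, yet their experiments show the algorithm to be fast on poorly clustered data as well. This raises a question. *Is a slow filtering stage ever necessary, or does the very configuration that makes it slow offer a cheaper way to improve the clustering?*

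Other accelerations do not settle this. Methods that keep distance bounds [7, 8] examine every point in every stage. Curtin's dual-tree algorithm [6] takes $O(n+k\log k)$ time under assumptions on the data. Coresets [9] are small, but their error is proportional to the distortion, which may be far larger than the progress of a stage. The best sublinear worst-case bound that we know comes from triangulating the Voronoi diagram and applying simplex range searching [5, 13]. With linear space this takes $O(k\sqrt n)$ time in the plane, and it incurs higher powers of $k$ in higher dimensions.

We show that slow stages can be avoided on all data with integer coordinates in $[0,\Delta)$, in fixed dimension $d\ge2$. Our *guarded filtering algorithm* stops descending when a cell is small compared with its distance to the centers. If few points remain undecided, it finishes Lloyd's stage exactly. If many remain, it moves them between clusters in bulk, and the resulting shift of the centroids more than pays for the wrong assignments. For fixed $\delta>0$, it obtains in expectation a $1-\delta$ fraction of Lloyd's decrease, however small that decrease is, in time $k^{1/d}n^{1-1/d}\,\mathrm{polylog}(n\Delta)$. In the plane this is $\sqrt{kn}$ up to logarithmic factors, compared with $k\sqrt n$ for an exact stage by range searching. The sequence of centers may differ from Lloyd's.

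It is already known that *optimal* clusterings have few points near their boundaries. Levrard [11, Proposition 4] proves an inequality of this kind, and the exchange of a single point underlies Hartigan's method [15]. The closest work is that of Bai, Bjerde, Fomin, More and Xu [3]. They use a bulk exchange to describe each optimal cluster $C$ by $O(|C|^{(d-1)/(d+1)}\log|C|)$ facets and exceptional points, which leads to a subexponential exact algorithm. Our contribution is to make the exchange work from nonoptimal centers, in sublinear time, and competitively with a Lloyd stage that is never computed.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 returns to the original filtering algorithm and bounds its cost at optimal centers, with no separation assumption.

## 2 The Guarded Filtering Algorithm

Throughout, $d\ge2$ is fixed, hidden constants depend only on $d$, and arithmetic operations and random choices take unit time. The data form a multiset $P$ of $n\ge 2$ points in $\{0,\dots,\Delta-1\}^d$, where $\Delta\ge2$ is a power of two. Let $k\le n$ and $\ell=\log_2(n\Delta)$.

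A set $Z=\{z_j\}$ of at most $k$ centers is *admissible* if the centers lie in $[0,\Delta]^d$ and are at least $n^{-2}$ apart. Distinct centroids of subsets of $P$, including single data points, are admissible, because their coordinates are fractions with denominators at most $n$. We identify centers with their indices.

A *clustering* $A$ labels each data point with an index, and $A_j$ is the set of points labeled $j$. Write $\mathrm{cost}(A;Z)=\sum_{x\in P}|x-z_{A(x)}|^2$. Let $\mathrm{cost}(A)$ be the minimum of this quantity over all centers, which is attained at the centroids. Setting $S_j(A)=\sum_{x\in A_j}(x-z_j)$, we have the standard identity

$$\mathrm{cost}(A)=\mathrm{cost}(A;Z)-\sum_{j:\,A_j\ne\emptyset}\frac{|S_j(A)|^2}{|A_j|}.\tag{1}$$

One center *beats* another at a point if it is closer, or is equally close and has smaller index. Let $V$ label each data point with the center that beats all others there, and let $\mu_j$ be the centroid of $V_j$. Lloyd's stage outputs $V$. The distortion is $F(Z)=\mathrm{cost}(V;Z)$, and the *gain* of Lloyd's stage is

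$$\Gamma(Z)=F(Z)-\mathrm{cost}(V)=\sum_{x\in P}|\mu_{V(x)}-z_{V(x)}|^2 .$$

We use the *midpoint kd-tree*. The root box is $[0,\Delta]^d$, and boxes are halved along the coordinates in cyclic order. Points on a splitting plane go to the upper side, and empty children are omitted. A node is a leaf if all its points coincide. The depth is at most $L=d\log_2\Delta$, and the tree is built in $O(n\log\Delta)$ time. The boxes at depth $t$ belong to a common grid and have aspect ratio at most 2. Their diameter $h_t$ halves every $d$ levels. A node $u$ stores its diameter $h_u$, its midpoint $y_u$, the number $w_u$ and centroid $c_u$ of its points, and the range of an array holding those points.

We recall the filtering algorithm [10]. The root receives all the centers as candidates. A leaf is labeled by comparing its candidates directly. At an internal node $u$, the *owner* is the candidate that beats all others at $y_u$. A candidate is discarded if the owner beats it on the whole closed box, which can be tested at one vertex. Let $Z_u$ be the remaining list. If $|Z_u|=1$, all points of $u$ go to the owner. Otherwise $u$ is *ambiguous*, and $Z_u$ is passed to its children.

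A center that beats all others at some point of the box is never discarded. So the algorithm computes $V$, and the owner is at distance $R_u=\mathrm{dist}(y_u,Z)$ from the midpoint. We will also use the following property:

$$\text{every } z\in Z_u \text{ is at least as close as the owner to some point of the box.}\tag{2}$$

The guarded algorithm appears in Figure 1. Given $0<\delta<1$, its parameters are

$$T=2dL,\qquad c_0=2160d,\qquad \varepsilon=\min\left\{\Big(\frac{\delta k}{n}\Big)^{1/d},\ \frac{\delta}{c_0T^2}\right\},\qquad \theta=\frac{c_0T\varepsilon}{\delta}.$$

Note that $\varepsilon\le\delta/2$ and $\theta T\le1$. The *type* of a pair $(u,j)$ with $j\in Z_u$ consists of the depth of $u$, together with the index and sign of a coordinate of $c_u-z_j$ of largest absolute value. There are $T$ types. The *weight* of a set of nodes is the sum of their $w_u$.

> **Step 1 (Freeze).** Run the filtering algorithm, but do not descend from an ambiguous node with $h_u\le\varepsilon R_u$. Call such a node *frozen*, and let $a(u),b(u)$ be two of its candidates. Let $N_j$ be the number of points labeled $j$ so far, plus the weight of the frozen nodes with $j\in\{a(u),b(u)\}$.
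>
> **Step 2 (Group).** For each center $j$ and type $\tau$ in turn, collect the unclaimed frozen nodes $u$ for which $j\in Z_u$ and $(u,j)$ has type $\tau$. If this set is nonempty and has weight at least $\theta N_j$, make it a *group of $j$* and mark its nodes *claimed*.
>
> **Step 3 (Resolve).** Label each point of each unclaimed frozen node by comparing the node's candidates. If there are no groups, return the resulting clustering, which is $V$.
>
> **Step 4 (Exchange).** For each $j$ that has a group, let $G_j$ be a group of $j$ maximizing $\sum_{u\in G_j}w_uR_u^2$, and choose a sign $\sigma_j$ as described below. If $\sigma_j=1$, give all of $G_j$ to $j$. Otherwise give each $u\in G_j$ to the first of $a(u),b(u)$ that differs from $j$. Give every other claimed node $u$ to $a(u)$. Call the result $A$.
>
> **Step 5 (Sample).** Form a second clustering $B$ by giving each claimed node entirely to $V(x')$, where $x'$ is a uniformly random point of that node. Return the cheaper of $A$ and $B$.

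Figure 1: One stage of the guarded filtering algorithm.

The output is represented by labeled nodes and points, with the size and vector sum of each cluster. These sizes and sums suffice to compare costs and to compute centroids.

It remains to choose the signs. Let $m_j$ be the weight of $G_j$, or zero if $j$ has no group, and let $M_j=2N_j+m_j$. Consider the vector $\Phi$ with one block $S_j(A)/\sqrt{M_j}$ for each $j$ with $M_j>0$. The groups are disjoint, so $\Phi=\Phi_0+\sum_j\sigma_j\psi_j$ for vectors $\Phi_0,\psi_j$ that do not depend on the signs. Choose the signs in order, so that $\sigma_j\psi_j$ has nonnegative inner product with $\Phi_0+\sum_{i<j}\sigma_i\psi_i$. Then

$$|\Phi|^2\ge\sum_j|\psi_j|^2.\tag{3}$$

Since $\psi_j$ has at most $1+|G_j|$ nonzero blocks, this takes time linear in $k$ plus the number of claimed nodes.

## 3 Worst-Case Analysis

We first bound how often a center survives pruning. For convex ranges, a bound by surface area rather than volume is familiar from approximate range searching [2]. Here a center is tested only against the owner, so it can survive in boxes that miss its Voronoi cell. The following lemma shows that this costs at most a logarithmic factor.

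**Lemma 1** *Let $Z$ be admissible, $z\in Z$, and $\lambda\ge1$. At any depth $t$, there are $O(\lambda^{d-1}\ell)$ ambiguous nodes $u$ with $z\in Z_u$ and $|y_u-z|\le\lambda h_t$.*

**Proof**: For $z'\in Z$ let $g_{z'}(y)=|y-z|^2-|y-z'|^2$. This is an affine function with gradient $2(z'-z)$. Let $g=\max_{z'}g_{z'}\ge0$, and let $s_1,\dots,s_d$ be the side lengths at depth $t$.

For each node $u$ being counted, choose a *rival* $z'\ne z$. It is the owner if $z$ is not the owner, and any other member of $Z_u$ otherwise. By (2), $g_{z'}$ vanishes somewhere in the box. Let $v=2(z'-z)$, choose $i$ maximizing $s_i|v_i|$, and put $p_u=|v_i|$. Then

$$|g_{z'}(y_u)|\le \tfrac d2\,s_i\,p_u .\tag{4}$$

Admissibility and the bound on the aspect ratio give $n^{-2}/\sqrt d\le p_u\le2\Delta$. Charge $u$ to the line through $y_u$ parallel to axis $i$, directed so that $g_{z'}$ increases. Only $O(\lambda^{d-1})$ directed lines are charged. Fix one of them. Midpoints on it are spaced by multiples of $s_i$.

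Suppose that a node charged to this line is owned by $z$. By (4), its rival is strictly closer than $z$ at every midpoint $d$ or more steps further along. Hence at most $d$ nodes charged to the line are owned by $z$.

List the other nodes charged to the line in order as $u_1,u_2,\dots$. The rival of each is its owner, so at its midpoint $g_{z'}=g\ge0$. Using the rival of $u_m$ for the first inequality and (4) at $u_{m+d}$ for the second, we obtain

$$d\,s_i\,p_{u_m}\le g(y_{u_{m+d}})\le\tfrac d2\,s_i\,p_{u_{m+d}}.$$

So $p_{u_m}$ at least doubles every $d$ terms, and the list has length $O(\ell)$. □

**Lemma 2** *Let $u$ be frozen, let $x$ lie in its box, and let $z,z'\in Z_u$. Then*

*(i) $\frac34R_u\le|x-z|\le2R_u$ and $|x-z|^2-|x-z'|^2\le5\varepsilon R_u^2$;*

*(ii) $h_u/\varepsilon\le R_u\le\frac52h_u/\varepsilon$.*

**Proof**: At any ambiguous node, the definition of $R_u$ and (2) give

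$$R_u-\tfrac12h_u\le|x-z|\le R_u+\tfrac32h_u.\tag{5}$$

The squares of these two bounds differ by $4R_uh_u+2h_u^2$. Since $h_u\le\varepsilon R_u$ and $\varepsilon\le\frac12$, part (i) follows.

The root is not frozen, because its box contains the centers. The parent of $u$ is ambiguous, is not frozen, and has diameter at most $2h_u$. Therefore $R_u\le2h_u/\varepsilon+h_u$, which gives (ii). □

We can now state the main result.

**Theorem 1** *Fix $d\ge2$. Let $P$ be any $n$ points in $\{0,\dots,\Delta-1\}^d$, stored in their midpoint kd-tree. For any admissible set $Z$ of at most $k$ centers and any $0<\delta<1$, the guarded filtering algorithm runs in worst-case time*

$$O\!\left(k^{1/d}(n/\delta)^{1-1/d}\,\ell^2+k\,\delta^{1-d}\ell^{2d}\right).$$

*It returns a clustering $W$ with the following properties.*

*(i) If no group is formed, then $W=V$. Otherwise $\mathrm{cost}(W)<F(Z)$, whatever the random choices.*

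*(ii) $F(Z)-\mathbf E\,\mathrm{cost}(W)\ge(1-\delta)\,\Gamma(Z)$.*

A few remarks precede the proof. For fixed $\delta$ the time is $o(n)$ whenever $k=o(n/\ell^{2d})$. The error in (ii) is relative to the gain, so the guarantee remains meaningful close to convergence. Finally, if $Z$ consists of the centroids of a previous clustering $U$, then $\mathrm{cost}(U)\ge F(Z)$. In that case (ii) implies

$$\mathrm{cost}(U)-\mathbf E\,\mathrm{cost}(W)\ge(1-\delta)\big(\mathrm{cost}(U)-\mathrm{cost}(V)\big).$$

**Proof**: We begin with the running time. If Step 1 descends from $u$, then $R_u<h_u/\varepsilon$. By (5), every candidate in $Z_u$ is then within $O(h_u/\varepsilon)$ of $y_u$. Summing Lemma 1 over centers and depths shows that these lists have total length $O(k\varepsilon^{1-d}\ell^2)$. The work at a node other than the root is proportional to the length of its parent's list. So this quantity bounds the time of Step 1 and the total length of the lists at frozen nodes. After the pairs $(u,j)$ are placed in buckets by center and type, it also bounds the time of Steps 2, 4 and 5.

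For Step 3, fix $j$ and $\tau$. When Step 2 considered this combination, it either claimed all the available nodes or found that they weighed less than $\theta N_j$. Summing over the types gives

$$\sum_{u\text{ frozen and unclaimed},\ j\in Z_u}w_u\ \le\ T\theta N_j\ \le\ N_j .\tag{6}$$

Since $\sum_jN_j\le2n$, Step 3 takes time proportional to

$$\sum_{u\text{ frozen and unclaimed}}w_u|Z_u|\le2T\theta n=O(\ell^2\varepsilon n/\delta).\tag{7}$$

Substituting the value of $\varepsilon$ yields the stated time bound.

If no group is formed, the output is $V$ and both properties hold. Assume from now on that some group is formed, and let

$$\Lambda=\sum_{u\text{ claimed}}w_uR_u^2>0 .$$

We will show that $A$ is good when $\Lambda$ is large, and that $B$ is good when $\Lambda$ is small.

First consider $A$. It agrees with $V$ outside the claimed nodes, and it gives each claimed node to one of its candidates. By Lemma 2(i),

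$$\mathrm{cost}(A;Z)\le F(Z)+5\varepsilon\Lambda.$$

Next we claim that $|A_j|\le M_j$. The points labeled $j$ in Step 1, together with the nodes that $j$ receives as $a(u)$ or $b(u)$, contribute at most $N_j$. Step 3 contributes at most $N_j$, by (6). The group $G_j$ contributes at most $m_j$. This proves the claim, and (1) and (3) now give

$$\mathrm{cost}(A)\le F(Z)+5\varepsilon\Lambda-\sum_j|\psi_j|^2.\tag{8}$$

Fix a center $j$ that has a group, and put

$$\Lambda_j=\sum_{u\in G_j}w_uR_u^2,\qquad v_j=\sum_{u\in G_j}w_u(c_u-z_j).$$

One value of $\sigma_j$ gives all of $G_j$ to $j$, and the other gives none of it to $j$. So block $j$ of $\psi_j$ is $v_j/(2\sqrt{M_j})$.

The nodes of $G_j$ have a common diameter $h$. Let $r=h/\varepsilon$. The vectors $c_u-z_j$ have length at least $\frac34r$, and they share the index and sign of their largest coordinate. Hence $|v_j|\ge3m_jr/(4\sqrt d)$. Lemma 2(ii) gives $\Lambda_j\le\frac{25}4m_jr^2$, and therefore $|v_j|^2\ge m_j\Lambda_j/(12d)$. Also $m_j\ge\theta N_j$ and $\theta\le1$, so $M_j\le3m_j/\theta$. It follows that

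$$|\psi_j|^2\ge\frac{|v_j|^2}{4M_j}\ge\frac{\theta\Lambda_j}{144d}.$$

Each center has at most $T$ groups, so $\sum_j\Lambda_j\ge\Lambda/T$. By the choice of $\theta$, we get $\sum_j|\psi_j|^2\ge15\varepsilon\Lambda/\delta$. Thus (8) becomes

$$\mathrm{cost}(A)\le F(Z)-10\varepsilon\Lambda/\delta .\tag{9}$$

This proves (i).

Now consider $B$. We evaluate it at the centroids $\mu=(\mu_j)$ of $V$, which the algorithm does not know. Let $x,x'$ be independent uniform points of a claimed node $u$, and let $j=V(x')$. The expected contribution of $u$ to $\mathrm{cost}(B;\mu)-\mathrm{cost}(V)$ is

$$w_u\,\mathbf E\big[|x-\mu_j|^2-|x'-\mu_j|^2\big]=-2w_u\,\mathbf E\big[(x-x')\cdot(\mu_j-y_u)\big],$$

because $|x-y_u|^2$ and $|x'-y_u|^2$ have the same expectation. We have $|x-x'|\le\varepsilon R_u$, and Lemma 2(i) gives $|\mu_j-y_u|\le|\mu_j-z_j|+2R_u$. The contribution is therefore at most

$$w_u\,\mathbf E\big[2\varepsilon R_u|\mu_j-z_j|+4\varepsilon R_u^2\big]\le\varepsilon\sum_{x'\in u}|\mu_{V(x')}-z_{V(x')}|^2+5\varepsilon w_uR_u^2 .$$

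Summing over the claimed nodes and using $\mathrm{cost}(B)\le\mathrm{cost}(B;\mu)$, we obtain

$$\mathbf E\,\mathrm{cost}(B)\le\mathrm{cost}(V)+\varepsilon\Gamma(Z)+5\varepsilon\Lambda.\tag{10}$$

The quantity $\Lambda$ does not depend on the random choices. If $10\varepsilon\Lambda\ge\delta\Gamma(Z)$, then (9) gives $\mathrm{cost}(A)\le\mathrm{cost}(V)$. Otherwise (10) and $\varepsilon\le\delta/2$ give $\mathbf E\,\mathrm{cost}(B)\le\mathrm{cost}(V)+\delta\Gamma(Z)$. Since the cheaper clustering is returned, (ii) holds in both cases. □

To iterate, take the distinct centroids of the nonempty clusters of $W$ as the next centers. If fewer than $k$ remain, other data points may be added. Stop when a stage forms no group and finds $S_j(V)=0$ for all $j$.

**Corollary 1** *From any admissible $Z_0$, the iteration stops after finitely many stages at an exact fixed point of Lloyd's method. Its centers $Z_0,Z_1,\dots$ satisfy $\mathbf E\sum_t\Gamma(Z_t)\le F(Z_0)/(1-\delta)$.*

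**Proof**: We have $F(Z_{t+1})\le\mathrm{cost}(W)$. By Theorem 1(i), every stage but the last strictly decreases $F$. There are finitely many sets of centroids, so the iteration stops, and the stopping test is the definition of a fixed point. The inequality follows by summing Theorem 1(ii) over the stages. □

For Lloyd's method the corresponding inequality is $\sum_t\Gamma(Z_t)\le F(Z_0)$. So the usual $O(1/t)$ bound on the smallest gain among the first $t$ stages is preserved in expectation.

## 4 Analysis at Optimal Centers

We now consider the original filtering algorithm, with no freezing. Assume that $P$ has at least $k$ distinct points and that $Z$ minimizes the distortion. Then the centers are distinct, and each cluster $V_j$ has size $n_j>0$ and centroid $z_j$. In particular $Z$ is admissible, and no clustering costs less than $F(Z)$.

### 4.1 Upper Bounds

Our first lemma is a single-scale form of the exchange argument of Bai et al. [3]; see also [11]. We prove it in the form that we need.

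**Lemma 3** *Let $Z$ be optimal, let $r>0$, and let $0<\gamma\le r^2/(2d)$. Let $X$ consist of data points at distance at least $r$ from $z_j$. Suppose that one of the following holds.*

*(a) Each $x\in X$ lies in $V_j$ and has a center $z'\ne z_j$ with $|x-z'|^2-|x-z_j|^2\le\gamma$.*

*(b) Each $x\in X$ lies outside $V_j$ and has $|x-z_j|^2-|x-z_{V(x)}|^2\le\gamma$.*

*Then $|X|\le4d^2n_j\gamma/r^2$.*

**Proof**: Assume that $X$ is nonempty. Choose $m\ge|X|/(2d)$ of its points for which the vectors $x-z_j$ share the index and sign of their largest coordinate. Move them to their centers $z'$ in case (a), or into cluster $j$ in case (b). Call the result $A$.

Then $\mathrm{cost}(A;Z)\le F(Z)+m\gamma$ and $|A_j|\le n_j+m$. Since $S_j(V)=0$, we also have $|S_j(A)|\ge mr/\sqrt d$. By (1) and optimality, $m\gamma\ge m^2r^2/(d(n_j+m))$. Hence $m/(n_j+m)\le d\gamma/r^2\le\frac12$, which gives $m\le2dn_j\gamma/r^2$. □

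Summing over all pairs of centers would lose too much. We bundle the pairs instead, in the manner of a well-separated pair decomposition [4]. Let $\kappa$ be the largest power of two with $\kappa\sqrt d\le\frac18$. For distinct centers $z_i,z_j$, let $D$ be the power of two with $D\le|z_i-z_j|<2D$. Their *link* is the triple $(D,Q,Q')$, where $Q\ni z_i$ and $Q'\ni z_j$ are half-open dyadic cubes of side $\kappa D$. Let $n(Q)=\sum_{z_i\in Q}n_i$. The *weight* of the link is $\omega=\min\{n(Q),n(Q')\}$.

**Lemma 4** *The sum of $\omega^{1-1/d}$ over all distinct links is $O(k^{1/d}n^{1-1/d})$.*

**Proof**: We show that for each $t\ge1$ there are $O(\min\{k,n/t\})$ links of weight at least $t$. The lemma then follows by summing over $t=1,2,4,\dots$, since the terms $t^{1-1/d}\min\{k,n/t\}$ decay geometrically on both sides of $t=n/k$.

Order the centers so that those in any dyadic cube are consecutive. In this order, assign them consecutive half-open intervals of lengths $n_j$ in $(0,n]$. Let $X$ be the set of centers whose interval contains a multiple of $t$. Then $|X|\le\min\{k,n/t\}$, and $X$ meets every dyadic cube $Q$ with $n(Q)\ge t$.

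For all sufficiently negative integers $s$ let $X_s=X$. For larger $s$, let $X_s$ be a maximal subset of $X_{s-1}$ whose points are at least $2^s$ apart. Every point of $X$ is within $2^{s+1}$ of $X_s$.

Consider a link of weight at least $t$, with $D=2^s$. Its two cubes contain points of $X$ whose distance is between $\frac34D$ and $\frac94D$. Replace these by points of $X_{s-3}$ within distance $D/4$. The replacements are distinct and less than $4D$ apart, so one of them is not in $X_{s+2}$. Charge the link to that point.

A point belongs to $X_{s-3}\setminus X_{s+2}$ for at most five values of $s$. For each value it is charged $O(1)$ times, because both cubes lie within $O(2^s)$ of it. So there are $O(|X|)$ such links. □

**Theorem 2** *Fix $d\ge2$. Let $P$ be any $n$ points in $\{0,\dots,\Delta-1\}^d$, at least $k$ of them distinct, and let $Z$ be an optimal set of $k$ centers. On the midpoint kd-tree, the filtering algorithm visits*

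$$O\big(k^{1/d}n^{1-1/d}+k\log\Delta\big)$$

*nodes. The number of node-candidate pairs that it examines, and hence its running time, is $O(k^{1/d}n^{1-1/d}\ell^3+k\ell^{2d})$.*

The first term is the number of unit boxes on the boundaries of $k$ equal subcubes of a grid with $n$ points. In this sense, at the optimum no arrangement of the data is much worse than a uniform one.

**Proof**: For the second claim, apply Steps 1 and 2 with $\delta=\frac12$. No group is formed, since (9) would contradict optimality. Continuing the filtering algorithm below a frozen node $u$ examines $O(Lw_u|Z_u|)$ pairs. The bound on Step 1, together with (7), gives the claim.

For the first claim it suffices to count the ambiguous nodes. For each such node $u$, choose one of its data points $x$, and let $i=V(x)$ and $h=h_u$. The box is not contained in the interior of the Voronoi cell of $z_i$, since otherwise every other candidate would be discarded. So it contains a point $y$ at which both $z_i$ and some other center $z_j$ are nearest. Put $\rho=|y-z_i|=|y-z_j|$.

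Call $u$ *near* if $\rho\le256dh$, and *far* otherwise. A near box lies within $O(h)$ of a center. There are $O(k)$ such boxes at each depth, and $O(k\log\Delta)$ in all.

Classify the far nodes by their depth, by the link $(D,Q,Q')$ of $(z_i,z_j)$, and by the power of two $r$ with $2r\le\rho<4r$. Then $D\le2\rho<8r$ and $h<r/(64d)$. We bound the size of one class in two ways.

The first bound uses optimality. The point $x$ is at distance at least $r$ from both centers, and

$$|x-z_j|^2-|x-z_i|^2=2(x-y)\cdot(z_i-z_j)\le4hD\le r^2/(2d).$$

Different nodes of the class contribute different data points. Apply Lemma 3(a) to each $z_i\in Q$, or Lemma 3(b) to each $z_j\in Q'$, with $\gamma=4hD$. Taking the smaller total shows that the class has $O(\omega hD/r^2)$ nodes.

The second bound is geometric. Let $e$ be the vector from the midpoint of $Q$ to the midpoint of $Q'$. Every vector from a point of $Q$ to a point of $Q'$ is within $D/8\le|e|/7$ of $e$. Take two nodes of the class, with associated triples $(y,i,j)$ and $(y',i',j')$. Since $z_j$ is nearest to $y$ and $z_{i'}$ is nearest to $y'$, we have $(y-y')\cdot(z_j-z_{i'})\ge0$. Symmetrically, $(y'-y)\cdot(z_{j'}-z_i)\ge0$. Together these give

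$$|(y-y')\cdot e|\le\tfrac17\,|y-y'|\,|e| .$$

So orthogonal projection along $e$ shrinks the distances between the points $y$ by at most a factor of 2. All these points lie in a ball of radius $O(r)$. Cover their projections by $O((r/h)^{d-1})$ balls of radius $h$. The points projecting into one ball form a set of diameter at most $4h$, which meets $O(1)$ boxes of this depth. Hence the class has $O((r/h)^{d-1})$ nodes.

For a fixed link and a fixed $r$, the two bounds vary geometrically with the depth, in opposite directions. They are equal when $(r/h)^d=\omega D/r$. Therefore

$$\sum_t\min\left\{\Big(\frac r{h_t}\Big)^{d-1},\ \frac{\omega h_tD}{r^2}\right\}=O\!\left(\Big(\frac{\omega D}{r}\Big)^{1-1/d}\right).$$

Summing over the powers of two $r>D/8$ gives $O(\omega^{1-1/d})$ far nodes for each link. Lemma 4 completes the proof. □

### 4.2 Lower Bounds

The first term of the node bound cannot be improved, and optimality cannot be weakened to being a fixed point.

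**Theorem 3** *Fix $d\ge2$, and run the filtering algorithm on the midpoint kd-tree.*

*(i) For every even $k$ and every sufficiently large power of two $q$, there is a data set with $n=\Theta(kq^d)$ and $\Delta=O(kq)$ on which $\Omega(k^{1/d}n^{1-1/d})$ nodes are visited at every optimal set of centers.*

*(ii) For every even $n$, there is a data set with $\Delta=O(n)$ and a fixed point of Lloyd's method with $k=2$ at which at least $n/2$ nodes are visited.*

**Proof**: For (i), take $k/2$ copies of the grid $\{0,\dots,q-1\}^d$, translated by consecutive multiples of $10dq$ along the first axis. Call them *blocks*. In each block add $Cq^d$ copies of each of the two corners on its main diagonal. Here $C=\lceil5d/\eta^2\rceil$, and $\eta>0$ is a small constant depending on $d$.

Centers placed at these $k$ corners have distortion at most $dkq^{d+2}/2$. A corner with no center within $\eta q$ costs at least $C\eta^2q^{d+2}$. So an optimal solution has a center within $\eta q$ of all but at most $k/10$ corners. Choosing one center for each of these corners leaves at most $k/10$ other centers, and each center is within $2dq$ of at most one block. Hence at least $3k/10$ blocks have exactly two centers within distance $2dq$, one near each corner.

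Inside such a block, the Voronoi boundary is the bisector of these two centers. It passes within $O(\eta q)$ of the middle of the block, and its normal is within angle $O(\eta)$ of the main diagonal. For small $\eta$ it therefore crosses the interiors of $\Omega(q^{d-1})$ tree boxes of side 2. Each of these contains $2^d$ distinct points and meets the interiors of both Voronoi cells, so it is visited. The total is $\Omega(kq^{d-1})=\Omega(k^{1/d}n^{1-1/d})$.

For (ii), take the points $(2i,2i+1,0,\dots,0)$ and $(2i+1,2i,0,\dots,0)$ for $0\le i<n/2$. The centroids of the two families have the bisector $x_1=x_2$, which separates the families. So these centroids form a fixed point. For each $i$, the two points share a tree box of side 2 and have different labels, so that box is visited. □

## 5 Concluding Remarks

In fixed dimension, the points that make filtering slow also provide a way to improve the clustering. Using them gives a stage that takes $k^{1/d}n^{1-1/d}$ time, up to logarithmic factors, on all bounded integer data, and that retains in expectation any fixed fraction below one of Lloyd's progress. At optimal centers no such improvement exists, and so the original algorithm is already fast there.

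These are asymptotic results. The constants are large and grow at least exponentially with $d$, and we have run no experiments. Theorem 1 bounds the time per stage, and we do not compare the number of stages with that of Lloyd's method. The lower bounds in Theorem 3 concern the midpoint kd-tree only. It remains open whether Theorem 1 can be made deterministic, and whether a stage of comparable speed can match Lloyd's gain in full.
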